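# Streaming Min-Max Hypergraph Partitioning at the Optimal Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study streams of items, each a set of topics, that must be placed irrevocably on $k$ components so that no component collects many distinct topics. For inputs with $\ell$ hidden clusters of $r$ topics, signal probability $p$ and noise probability $q$, Alistarh, Iglesias and Vojnovic state a recovery theorem under the conditions $p\ge 2\log r/r$, $q\le \log r/(rk)$ and $\ell\ge k\log k$, with load $2.4r\ell/k$. They ask whether their recovery condition is tight.

We show that, for fixed $k$ and $p\to0$, balanced recovery is possible if and only if $pr\to\infty$. This holds for every $q\le p$ and every $\ell\ge k$. Our algorithm takes polynomial time, knows none of $r,\ell,p,q$, and allows $k$ to be exponential in $\min\{pr,1/p\}$. Its expected load over an unbounded stream is at most $(3/2+\varepsilon)r\lceil \ell/k\rceil$, and the constant $3/2$ is optimal even offline.

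## 1 Introduction

Documents and their subjects, or queries and the feeds they read, form a hypergraph in which each *item* needs a set of *topics*. When items are spread over servers, a server must hold every topic its items need. Related items should therefore be kept together, without overloading any server.

**Problem Definition.** Items arrive one by one, and each is permanently placed on one of $k$ components before the next is seen. The objective is the largest number of distinct topics on a component. Alistarh, Iglesias and Vojnovic [1] introduced this streaming problem and analyzed a greedy rule on random inputs with hidden co-clusters.

**Contribution.** We give a new algorithm for the same input model. Below, $C$ depends only on the accuracy $\varepsilon$.

| | Stated in [1] | Theorem 1 |
|---|---|---|
| Signal | $pr\ge2\log r$ | $pr\ge C\log k$ |
| Noise | $q\le\log r/(rk)$ | any $q\le p$ |
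| Clusters | $\ell\ge k\log k$ | any $\ell\ge k$ |
| Expected load | $2.4\,r\ell/k$ | $(3/2+\varepsilon)\,r\lceil\ell/k\rceil$ |

Theorem 1 assumes $p\le1/(C\log k)$. Denser inputs are treated in Proposition 4, where the algorithm is given $p$.

Lower bounds show that the condition $pr\to\infty$ and the constant $3/2$ cannot be improved. A change of algorithm is also necessary. At $p=2\log r/r$, we prove that greedy puts almost all topics on one component, so the load bound stated in [1] fails as $r\to\infty$.

## 2 Problem Definition and Basic Results

**Input.** There are $m=r\ell$ topics, split into clusters $C_1,\dots,C_\ell$ of size $r$. Cluster $h$ has an arbitrary fixed noise set $Q_h$ of at most $r/2$ topics outside $C_h$, taken to be empty if $q=0$. Put $U_h=C_h\cup Q_h$ and $s=\max_h|U_h|\le3r/2$.

**Definition 1** (Hidden Co-Clustering [1]). *Items are independent. An item draws a uniform home $h\in[\ell]$, and then contains each topic $v$ independently with probability $p_{hv}$. This probability is $p$ on $C_h$, $q\le p$ on $Q_h$, and $0$ elsewhere.*

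**The Problem.** Let $S_j$ be the union of the items placed on component $j$. The *load* is $\max_j|S_j|$, measured over the entire infinite stream. An upper bound on it therefore applies to every prefix. We assume $\ell\ge k\ge2$ and $0<\varepsilon\le1/2$.

**Definition 2** (Balanced Recovery). *An algorithm achieves $\varepsilon$-balanced recovery with error $\eta$ by time $t_R$ if its first $t_R$ steps determine a map $\sigma:[\ell]\to[k]$ such that:*

1. *for every $h$, each later item with home $h$ goes to $\sigma(h)$ with probability at least $1-\eta$;*
2. $\mathbb E\max_j|\sigma^{-1}(j)|\le\lceil\ell/k\rceil+\varepsilon\ell/k$;
3. *the expected load is at most $s\lceil\ell/k\rceil+\varepsilon m/k$.*

The definition in [1] only compares the largest cost with the average cost, and that comparison is satisfied even when every component stores every topic.

**Basic Results.** We begin with two limits on all algorithms.

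**Proposition 1.** *If $p\le1/2$, then $\varepsilon$-balanced recovery has error at least $e^{-3pr}/12$.*

*Proof.* Whatever its home, an item is empty with probability at least $(1-p)^{3r/2}\ge e^{-3pr}$. Given the past, the response to an empty item does not depend on its home. By property 2, that response is correct for an expected fraction of at most $\lceil\ell/k\rceil/\ell+\varepsilon/k\le2/3+1/4$ of the homes. ∎

**Proposition 2.** *If $p>0$, every assignment almost surely has load at least $r\lceil\ell/k\rceil$. If also $q>0$, $k\mid\ell$ and $2(\ell-1)\mid r$, there are noise sets that force load at least $(\frac32-\frac1{2k})m/k$.*

*Proof.* Almost surely each $U_h$ occurs as an item, so some component contains $a=\lceil\ell/k\rceil$ of these sets. For the second claim, take disjoint noise sets, each with $r/(2(\ell-1))$ topics in every other cluster. The union of any $a$ sets $U_h$ then has size $ar+\frac{ar}2\cdot\frac{\ell-a}{\ell-1}$. ∎

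The greedy rule of [1] sends an item $R$ to a component maximizing $|R\cap S_j|$ among those with $|S_j|\le\min_i|S_i|+c$, breaking ties by load. Appendix C proves the following.

**Proposition 3.** *Fix $k$ and $\ell$. Let $q=0$, $pr\to\infty$ and $pr=O(\log r)$. For any capacity parameter $c=c(r)\ge0$, greedy has load $(1-o(1))m$ with probability $1-o(1)$.*

For $k\ge3$, this contradicts the bound $2.4m/k$ of [1, Corollary 1].

## 3 Streaming Algorithm and the Recovery Guarantee

A *test* is a pair $(T,\theta)$ consisting of a topic set and a threshold. An item $R$ has *score* $|R\cap T|$, and *passes* if its score is at least $\theta$. The algorithm first learns a test for nearly every cluster, and then uses these tests to serve the rest of the stream. Its parameter $\tau\le10^{-5}$ is a small absolute constant times $\varepsilon$.

**Algorithm 1: the learning phase.** Place the first item anywhere, and let $D$ be its size (or $1$ if it is empty). Set
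$$N=\lceil\tau m/D\rceil,\quad J=\lceil\log_2(k^2/\tau)\rceil,\quad \Theta=\{1.01^i\tau D:i\in\mathbb Z\}\cap[\tau D/4,2\tau D].$$
Run $J$ rounds of the following steps. A round in which some quantity is undefined accepts no test.

1. Read $N$ items, and let $I'$ be those passing no accepted test. For distinct $i,j\in I'$, let $A_{ij}$ count the topics occurring in both $i$ and $j$ and in no other item of $I'$. Set $A_{ii}=0$.
2. Let $X_\beta$ be the Frobenius projection of $A$ onto $\mathcal K_\beta=\{X\succeq0:\max_iX_{ii}\le\beta\}$. Take $X=X_\beta$ for the largest power of two $\beta\in[1/m,4m]$ with
$$\operatorname{gain}(\beta):=\|A\|_F^2-\|A-X_\beta\|_F^2\ge\tau\beta|I'|D/100.$$
3. Identify items with their rows of $X$, under Euclidean distance. Let $\rho$ be $\sqrt\tau/100$ times the median row norm. The *ball* of an item consists of the items within distance $\rho$ of it. In the first round only, set $\hat t$ to the median ball size. A *core* is an item whose ball has size at least $\hat t/2$. Each item joins the *group* of the first core within distance $2\rho$, if there is one.
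4. For each group $G$, let $T_G$ consist of the topics that occur in exactly one item of $I'$, that item being in $G$. The *candidates* are the tests $(T_G,\theta)$ with $\theta\in\Theta$.
5. Read $N$ validation items, and then examine the candidates in turn. Accept $(T,\theta)$ if at most $1.25\hat t$ validation items score at least $0.92\theta$, and at least $0.75\hat t$ score at least $1.08\theta$ while passing no test accepted so far. Deal accepted tests to the components cyclically.

All items are placed on arrival. An item passing exactly one accepted test goes to that test's component. Any other item is *unclassified*, and goes to the component whose unclassified items have the least total size.

**Algorithm 2: the serving phase.** An item of size at most $2D$ *prefers* the component of its test if it passes exactly one accepted test, and prefers component $1$ if it passes none. All other items have no preference.

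Restart the clock. Maintain *reserved sets* $B_1,\dots,B_k$, initially empty, and write $B_j(i)$ for their values after item $i$. Put $L=\lceil e^{\tau^2D}\rceil$. Let $\phi(i)=0$ for $i\le Lm$, and $\phi(i)=\lfloor i/L\rfloor$ otherwise. Item $i$ is *fresh* if it is contained in no $B_j(\phi(i))$. Process each item $R$ as follows.

1. *Record.* If $R$ is fresh and prefers $j$, add $R$ to $B_j$.
2. *Grow.* Let $a=\min_j|R\setminus B_j|$. For every $j$, add $a$ topics of $R\setminus B_j$ to $B_j$.
3. *Place.* Send $R$ to a component $j$ with $R\subseteq B_j$, choosing the preferred one if possible.

### 3.1 The Recovery Theorem

**Theorem 1.** *For every $\varepsilon$ there is a constant $C$ with the following property. Let $\ell\ge k\ge2$ and $0\le q\le p$, let the noise sets be arbitrary, and suppose that*
$$\omega:=\min\{pr,1/p\}\ge C\log k .$$
*Given only $m$, $k$ and $\varepsilon$, the algorithm achieves $\varepsilon$-balanced recovery with error $e^{-\omega/C}$ by time $O(\varepsilon\log(k/\varepsilon)\,\ell/p)$. It uses polynomial time per item and $O(m)$ words of memory in expectation.*

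**Remarks.** The memory has the same order as the topic sets that greedy must store. The exponent of the error is optimal up to a constant factor when $p\le r^{-1/2}$, by Proposition 1. By Proposition 2, the expected load is within a factor $3/2+\varepsilon$ of the offline optimum, and within $1+\varepsilon$ when $q=0$.

**Corollary 1.** *Fix $k$ and $\varepsilon$, and let $p\to0$. For any $q\le p$ and $\ell\ge k$, $\varepsilon$-balanced recovery with vanishing error is possible if and only if $pr\to\infty$.*

For dense inputs, a single item already makes a good test.

**Proposition 4.** *If $p$ is known and $p^2r\ge C\log m$, then $\varepsilon$-balanced recovery with error $\varepsilon/m$ is possible by time $m$, within the same resource bounds.*

When $\log\ell=o(r^{1/3})$, Theorem 1 and Proposition 4 together cover every $p\ge C\log k/r$.

### 3.2 Proof Overview

**Step 1: Validating Tests.** The two validation thresholds make it very unlikely that an accepted test mixes clusters or splits one.

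**Step 2: Recovering Half of the Remaining Clusters.** A round sees only an $O(\tau)$ fraction of the topics, so it is cheap. Its items still share enough topics to reveal most of the remaining clusters. The matrix $A$ ignores topics occurring more than twice, which neutralizes topics that lie in many noise sets. Clusters made of such topics are found in later rounds.

**Step 3: Serving an Unbounded Stream.** Tests with a fixed positive error rate make infinitely many mistakes. Recording only fresh items bounds the total cost of these mistakes. The delay $\phi$ leaves time to record noise topics in the right place, however small the unknown $q$ may be.

The complete proof is in Appendix A.

## 4 Related Work

The closest result is [1], whose urn analysis follows Stanton's work on graphs [2]. Later streaming hypergraph partitioners, reviewed by Schulz [3], improve running time, memory or empirical cut quality. We know of no later improvement to the recovery conditions of [1].

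Neumann and Miettinen [4] recover topic clusters in one pass, with noise on all outside topics. Their theorem assumes $p\in[1/2,0.99]$, $q=O(pr/m)$ and known parameters, and items are labeled in a second pass. Streaming community detection [5] and offline bipartite clustering [6] do not account for the load caused by irrevocable mistakes.

Several ingredients of our proof come from elsewhere. Applying Grothendieck's inequality to the noise of a sparse graph is due to Guédon and Vershynin [7]. Our projection is a form of max-norm constrained estimation [8]. Clustering denoised rows follows McSherry [9], and removing recovered clusters in rounds appears in [10]. The growth step resembles the local-ratio rule for covering problems [11]. Appendix C uses the martingale and Gronwall argument of the differential equation method [12].

## 5 Conclusion

For a fixed number of components and sparse items, balanced recovery requires only that the expected item size diverge. Two cases remain open. First, we do not know whether the factor $\log k$ is needed. At $p=2\log r/r$ our theorem covers $k\le r^{2/C}$, whereas the statement in [1] has no such limit. Second, our dense algorithm needs to know $p$. We have not optimized the constants or evaluated the algorithm experimentally.

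## References

[1] D. Alistarh, J. Iglesias, M. Vojnovic. Streaming min-max hypergraph partitioning. NIPS, 2015.

[2] I. Stanton. Streaming balanced graph partitioning algorithms for random graphs. SODA, 2014.

[3] C. Schulz. Balanced hypergraph partitioning in the hyperedge-stream model. arXiv:2612.22993.

[4] S. Neumann, P. Miettinen. Biclustering and Boolean matrix factorization in data streams. VLDB, 2020.

[5] S.-Y. Yun, M. Lelarge, A. Proutiere. Streaming, memory limited algorithms for community detection. NIPS, 2014.

[6] M. Ndaoud, S. Sigalla, A. Tsybakov. Improved clustering algorithms for the bipartite stochastic block model. arXiv:1911.07987.

[7] O. Guédon, R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. arXiv:1411.4686.

[8] N. Srebro, A. Shraibman. Rank, trace-norm and max-norm. COLT, 2005.

[9] F. McSherry. Spectral partitioning of random graphs. FOCS, 2001.

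[10] N. Ailon, Y. Chen, H. Xu. Breaking the small cluster barrier of graph clustering. ICML, 2013.

[11] R. Bar-Yehuda, S. Even. A local-ratio theorem for approximating the weighted vertex cover problem. Ann. Discrete Math., 1985.

[12] N. Wormald. Differential equations for random processes and random graphs. Ann. Appl. Probab., 1995.

[13] T. Harris. A lower bound for the critical probability in a certain percolation process. Proc. Cambridge Philos. Soc., 1960.

# Additional Material

**Outline.** Appendix A proves Theorem 1. Appendices B and C prove Propositions 4 and 3.

## A Complete Proof of the Recovery Theorem

### A.1 Notation and Auxiliary Results

Write $d=pr$. Choose $\gamma>0$ small in terms of $\tau$, and then $C$ large in terms of both. Thus $d$ and $1/p$ are as large as we need. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

A quantity is *negligible*, written $\mathrm{negl}$, if it is at most $k^be^{-c\omega}$ for some $b,c>0$ depending only on $\varepsilon$. This property survives square roots and multiplication by fixed powers of $k$, $J$ and $1/\tau$. For large $C$, each negligible quantity below is at most $\min\{e^{-\omega/C},(\gamma\tau/k)^2\}$.

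"W.h.p." means except with negligible probability. By Markov's inequality, a nonnegative variable with mean $\mathrm{negl}\cdot x$ is at most $\mathrm{negl}\cdot x$ w.h.p.

We condition on $0.99d\le D\le1.51d$, which holds w.h.p. With $t=N/\ell$ and $\lambda=tpd$, this gives
$$\tau/2\le tp\le2\tau,\qquad0.43\,\tau D\le\lambda\le1.04\,\tau D.\tag{1}$$
In particular, $e^{-\Omega(t)}$ is negligible.

**Lemma 1.** *Let $S$ be a sum of independent $[0,1]$ variables, with $\mathbb ES=\mu$, and let $y\ge1$. If $\mu\le0.99y$, then $\Pr[S\ge y]=O(\mu/y)e^{-\Omega(y)}$. If $\mu\ge1.01y$, then $\Pr[S\le y]\le e^{-\Omega(y)}$.*

*Proof.* Both are Chernoff bounds. For the first, put $x=\mu/y$ and use $(xe^{1-x})^y\le ex(0.99e^{0.01})^{y-1}$. ∎

The mean score of an item with home $h$ is $\mu_h(T)=\sum_{v\in T}p_{hv}$.

**Lemma 2.** *If $\theta\in\Theta$ and $\mu_h(T)\le1.04\theta$, the score $S$ of such an item satisfies $\Pr[S\ge1.08\theta]\le0.1\Pr[S\ge0.92\theta]$.*

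*Proof.* The probability $\Pr[S=j]$ is proportional to the elementary symmetric polynomial $e_j$ in the odds $p_{hv}/(1-p_{hv})$, $v\in T$. We have $e_1\le1.05\theta$ and $je_j\le e_1e_{j-1}$. Hence, for $j\ge1.08\theta$ and $b=\lfloor0.02\theta\rfloor$,
$$\Pr[S=j]\le(105/106)^b\Pr[S=j-b].$$
Sum over $j$ and use that $\theta$ is large. ∎

We use two classical inequalities.

- **Grothendieck** [7, Fact 3.2]. For a square matrix $H$, put $\|H\|_*=\max_{X\in\mathcal K_1}|\langle H,X\rangle|$. Then $\|H\|_*\le2\max x^\top Hy$, where $x,y$ range over sign vectors. Also, trivially, $\|H\|_*\le\sum|H_{ij}|$.
- **Harris** [13]. For a random set with independent elements, an increasing event $\mathcal E$ and a decreasing event $\mathcal F$ satisfy $\Pr[\mathcal E\cap\mathcal F]\le\Pr[\mathcal E]\Pr[\mathcal F]$.

A test *claims* $h$ if $\mu_h(T)>0.96\theta$. It is *sound* if it claims exactly one cluster $g$, and $\mu_g(T)\ge1.04\theta$. At any time, a cluster is:

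- *open* if no accepted test claims it;
- *settled* if exactly one accepted test claims it, and that test is sound;
- *lost* otherwise.

The sets $T_G$ of a round are disjoint, and $|\Theta|=O(1)$. Summing over the candidates of all rounds, we get for every $h$
$$\sum_{(T,\theta)}\mu_h(T)/\theta=O(J/\tau).\tag{2}$$
In particular, only $O(J/\tau)$ candidates claim $h$.

An item whose home $h$ is not lost is *regular* if it has size at most $2D$ and passes exactly the accepted tests that claim $h$. For a new item with such a home, Lemma 1, (2) and Cauchy–Schwarz give
$$\mathbb E\big[(1+|R|)\mathbf 1\{R\text{ irregular}\}\big]\le\delta:=k^be^{-\Omega(\tau d)},\tag{3}$$
where $b$ depends only on $\varepsilon$. This remains true conditioned on $v\in R$, for any $v\in U_h$, because the conditioning raises the size and $O(J)$ of the scores by at most one.

### A.2 Step 1: Validating Tests

**Lemma 3.** *Suppose $\hat t\in[0.99t,1.01t]$. Each cluster becomes lost with negligible probability. At the end of learning, the expected number of accepted tests that claim no settled cluster is $\mathrm{negl}\cdot\ell$.*

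*Proof.* Condition on the history before a validation batch, and fix a candidate. For one new item, let $\mathcal E$ and $\mathcal F$ be the events of scoring at least $0.92\theta$ and at least $1.08\theta$. Acceptance needs at most $1.25\hat t$ occurrences of $\mathcal E$ and at least $0.75\hat t$ occurrences of $\mathcal F$. By Chernoff bounds, it has probability $e^{-\Omega(t)}$ if $\Pr[\mathcal E]\ge1.5/\ell$ or $\Pr[\mathcal F]\le0.15/\ell$. One of these holds whenever $\Pr[\mathcal F]\le0.1\Pr[\mathcal E]$.

An unsound candidate either claims two clusters or has $\mu_h(T)<1.04\theta$ for all $h$. In the first case, $\Pr[\mathcal E]\ge1.5/\ell$ by Lemma 1. In the second, $\Pr[\mathcal F]\le0.1\Pr[\mathcal E]$ by Lemma 2.

Next, let the candidate be sound and claim $h$. Fix another sound candidate claiming $h$, from this round or an earlier one. If that one is accepted first, we may add to $\mathcal F$ the requirement that the item fail it. Then again $\Pr[\mathcal F]\le0.1\Pr[\mathcal E]$, by Lemma 1 for home $h$ and by Lemma 2 for other homes. So both are accepted in this order with probability $e^{-\Omega(t)}$.

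A union bound over the candidates claiming $h$, and over their pairs, proves the first assertion. For the second, each of the $O(J\ell t)$ candidates is unsound and accepted with probability $e^{-\Omega(t)}$, and each lost cluster accounts for $O(J/\tau)$ sound tests. ∎

### A.3 Step 2: Recovering Half of the Remaining Clusters

**Lemma 4.** *Suppose a round starts with $\ell'\ge\tau\ell/k^2$ open clusters and $\mathrm{negl}\cdot\ell$ lost ones. Unless it is the first round, suppose also that $\hat t\in[0.99t,1.01t]$. Then w.h.p. at most $\ell'/2$ clusters remain open after the round. In the first round, w.h.p. $\hat t\in[0.99t,1.01t]$.*

*Proof.* Among the items read in step 1, let $I$ be those with open homes. Put $n=|I|$, let $h(i)$ be the home of item $i$, and let $n_g$ count the items with home $g$. W.h.p., $n\in(1\pm0.001)\ell't$, and $n_g\in(1\pm0.001)t$ for all but $\mathrm{negl}\cdot\ell'$ open clusters.

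Every item of $I\triangle I'$, and every item of $I$ larger than $2D$, is irregular or has a lost home. Since $N=O(k^2n/\tau)$, w.h.p. these items number $\mathrm{negl}\cdot n$ and have total size $\mathrm{negl}\cdot nd$.

Probabilities concerning $I$ below are conditional on the homes only, so different topics are independent. We pad matrices with zeros to the index set $I\cup I'$. Padding commutes with projection onto $\mathcal K_\beta$.

**The expected matrix.** Define
$$o_{hv}=\frac{p_{hv}}{1-p_{hv}},\qquad\pi_v=\prod_{i\in I}(1-p_{h(i)v}),\qquad\Gamma_{gh}=\sum_v\pi_vo_{gv}o_{hv}.$$
Let $Y_{ij}=\Gamma_{h(i)h(j)}$ for $i,j\in I$. This matrix is positive semidefinite, with entries in $[0,1.501pd]$. Write $Y_g$ for the row shared by the items with home $g$, and put $w^2=pd^2$.

The quantity $\pi_v\sum_{j\in I}o_{h(j)v}$ is the probability that $v$ occurs exactly once in $I$, so it is at most $1$. Hence the entries of $Y_g$ sum to at most $\sum_vo_{gv}\le2d$, and $\|Y_g\|\le2w$.

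Call an open cluster $g$ *light* if $n_g\in(1\pm0.001)t$ and $\sum_{v\in C_g}\pi_v\ge0.99r$. Since $\sum_v(1-\pi_v)\le1.5dn\le4\tau r\ell'$, at least $0.99\ell'$ clusters are light.

For light $g$, put $o=p/(1-p)$, $x=q/((1-q)o)\le1$ and $y=\sum_{v\in Q_g}\pi_v/r\le1/2$. For every $h\ne g$, splitting the sums over $C_g$ and $Q_g$ gives
$$\Gamma_{gg}\ge o^2r(0.99+x^2y),\qquad\Gamma_{gh}\le o^2r\,x(1/2+y).$$
The ratio of the second bound to the first increases in $x$, and at $x=1$ it is at most $1/1.49$. Therefore
$$\Gamma_{gg}\ge0.99pd,\qquad\Gamma_{gh}\le0.68\,\Gamma_{gg}.\tag{4}$$
Looking only at the $n_g$ coordinates with home $g$, and using (1), we obtain for every other row $Y_h$
$$\|Y_g\|\ge0.69\sqrt\tau\,w,\qquad\|Y_g-Y_h\|\ge0.22\sqrt\tau\,w.\tag{5}$$
In particular, $0.4\tau nw^2\le\|Y\|_F^2\le4nw^2$.

**The noise.** Define $A^\circ$ from $I$ as $A$ was defined from $I'$. Off the diagonal, $\mathbb EA^\circ=Y$. For sign vectors $x,y$, the form $x^\top A^\circ y$ is a sum of independent contributions, one per topic. Each is bounded by $2$, and vanishes unless the topic occurs exactly twice. The total variance is thus at most $3nd$.

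By Bernstein's inequality, a deviation of $10n\sqrt d$ has probability at most $2e^{-10n}$. We take a union bound over the $4^n$ pairs $x,y$ and apply Grothendieck's inequality. The diagonal of $Y$ contributes at most $2pdn$. Only topics of items in $I\triangle I'$ contribute to $A-A^\circ$, each at most $4$ in entrywise sum. So w.h.p.
$$\xi:=\|A-Y\|_*\le20n\sqrt d+2pdn+\mathrm{negl}\cdot nd\le\gamma\tau nd.$$

**The projection.** We have $\operatorname{gain}(\beta)=\max_{X\in\mathcal K_\beta}(2\langle A,X\rangle-\|X\|_F^2)$. This is always at most $\|Y\|_F^2+2\beta\xi$. When $Y\in\mathcal K_\beta$, it is at least $\|Y\|_F^2-2\beta\xi$.

The lower bound shows that a power of two in $[2pd,4pd]$ qualifies in step 2. The upper bound shows that every qualifying $\beta$ is $O(pd/\tau)$. So $Y\in\mathcal K_\beta$ for the chosen $\beta$, and the projection inequality $\langle A-X,Y-X\rangle\le0$ yields
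$$\|X-Y\|_F^2\le\langle A-Y,X-Y\rangle\le2\beta\xi=O(\gamma nw^2).$$

Call an item $i\in I\cap I'$ *good* if it has size at most $2D$ and its row of $X$ is within $\gamma^{1/4}w$ of $Y_{h(i)}$. The other items of $I\cup I'$ are *bad*. There are $O(\sqrt\gamma\,n)$ bad items, of total size $O(\sqrt\gamma\,nd)$.

Most items of $I'$ are good and have light homes. The median row norm therefore lies in $[\sqrt\tau w/2,\,2.1w]$, which gives
$$2\gamma^{1/4}w\le\rho\le0.021\sqrt\tau\,w.$$

**The groups.** For light $g$, let $\mathcal N_g$ consist of the items of $I'$ within $4\rho$ of $Y_g$. By (5), these sets are disjoint, and the good items in $\mathcal N_g$ are exactly those with home $g$.

Call $g$ *clean* if it is light and at most $0.001t$ bad items have home $g$ or lie in $\mathcal N_g$. All but $O(\sqrt\gamma)\ell'$ light clusters are clean.

Let $g$ be clean. Its good items are within $\rho/2$ of $Y_g$, so their balls have sizes in $[0.998t,1.002t]$. Good items of clean clusters form a majority of $I'$, which proves the assertion about $\hat t$. It also follows that these items are cores.

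Consider any core within $2\rho$ of a good item of $g$. Its ball lies in $\mathcal N_g$ and has at least $\hat t/2$ items, so it contains a good item of $g$. The core is therefore within $1.5\rho$ of $Y_g$, and within $2\rho$ of all good items of $g$. Hence the first such core collects all of them, and its group $G(g)$ lies in $\mathcal N_g$.

**The tests.** Let $T_g^\circ$ consist of the topics that occur exactly once in $I$, in an item with home $g$. Topics belong to $T_g^\circ$ independently, with probabilities $n_g\pi_vo_{gv}$. Thus $\mathbb E\mu_h(T_g^\circ)$ lies between $(1-p)n_g\Gamma_{gh}$ and $n_g\Gamma_{gh}$.

For light $g$, put $\lambda_g=n_g\Gamma_{gg}\in[0.98\lambda,1.51\lambda]$. We claim that w.h.p. all but $\mathrm{negl}\cdot\ell'$ light clusters satisfy
$$\mu_g(T_g^\circ)\ge0.98\lambda_g,\qquad\mu_h(T_g^\circ)\le0.7\lambda_g\quad\text{for all }h\ne g.$$
To see this, apply Lemma 1 to $\mu_h(T_g^\circ)/p$, using (4). The first inequality fails with probability $e^{-\Omega(td)}$. For fixed $h$, disjointness gives $\sum_g\mu_h(T_g^\circ)\le1.5d$, so the failure probabilities of the second sum over $g$ to $O(1/\tau)e^{-\Omega(td)}$. Summing over $h$, and using $\ell\le k^2\ell'/\tau$, proves the claim.

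For clean $g$, every topic of $T_{G(g)}\triangle T_g^\circ$ belongs to a bad item. Each topic lies in at most two of these symmetric differences. So all but $O(\sqrt\gamma)\ell'$ of them have size at most $0.001td$, and such a difference changes each $\mu_h$ by at most $0.001\lambda$.

By (1), $\Theta$ meets $[0.82\lambda_g,0.85\lambda_g]$. Consequently, at least $0.9\ell'$ open clusters $g$ have a candidate with
$$\mu_g(T)\ge1.15\theta,\qquad\mu_h(T)\le0.86\theta\quad\text{for all }h\ne g.$$

**Acceptance.** Fix one such candidate for each of these clusters. Summed over these candidates, the expected number of validation items from other homes that score at least $0.92\theta$ is $\mathrm{negl}\cdot N$, by Lemma 1 and (2). So w.h.p. all but $\mathrm{negl}\cdot\ell'$ of the candidates see at most $0.1t$ such items.

For each $g$, w.h.p. at most $1.01t$ validation items have home $g$, and at least $0.9t$ of them score at least $1.08\theta$ and pass only candidates that claim $g$. When these events hold, the candidate is accepted unless an accepted test already claims $g$. Either way, $g$ is no longer open. ∎

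### A.4 Step 3: Serving an Unbounded Stream

Condition on the learning phase. For settled $h$, let $\sigma(h)$ be the component of its test. For all other $h$, let $\sigma(h)=1$. A regular item with home $h$ then prefers $\sigma(h)$. Put
$$V_j=\bigcup_{h\text{ settled},\ \sigma(h)=j}U_h,\qquad Z=\bigcup_{h\text{ not settled}}U_h.$$

**Lemma 5.** *Suppose (3) holds, $d\ge3$, and the integer $L\ge2$ satisfies $\delta L\le1/2$. An item whose home $h$ is not lost goes to $\sigma(h)$ with probability at least $1-\delta-2/L$. Moreover,*
$$\mathbb E\max_j|B_j(\infty)\setminus V_j|=O\big(k|Z|+km(\delta LD+L^{-1/2})\big).$$

*Proof.* Put $i_1=Lm$. Every nonempty item up to time $i_1$ is fresh. So for $h$ not lost and $v\in U_h$,
$$\Pr[v\notin B_{\sigma(h)}(i_1)]\le\exp(-Lrp_{hv}/2).\tag{6}$$
A regular item goes to $\sigma(h)$ if it arrives by time $i_1$ or is contained in $B_{\sigma(h)}(i_1)$. Since $\sum_vp_{hv}e^{-Lrp_{hv}/2}\le2/L$, the first assertion follows.

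Items with unsettled homes record only topics of $Z$. Their growth amounts $a$ sum to at most $|Z|$, because each unit adds a topic of $Z$ to $B_1$. We call the other items *settled*.

**Wrong records.** Let $W$ count the fresh settled items that fail their own test. Only these settled items can be recorded outside $\sigma(h)$, so wrong records add at most $2DW$ topics.

Let $K$ count the settled items $i$ contained in no $B_j(i-1)$. Each enlarges a reserved set, so $K\le km$. Each is also fresh. If it is not counted by $W$, it prefers $\sigma(h)$ or has no preference, and in both cases it adds a topic of $U_h$ to $B_{\sigma(h)}$. Hence $K\le1.5m+W$.

Let $f_i$ be the probability that an independent item is settled and contained in no $B_j(i)$. Then $\mathbb EK=\sum_{i\ge0}f_i$. Given the past and the home, being fresh is an increasing event and failing a test is a decreasing event. Harris's inequality gives
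$$\mathbb EW\le\delta\sum_{i\ge1}f_{\phi(i)}\le\delta(Lm+L\,\mathbb EK)\le\delta L(2.5m+\mathbb EW).$$
The middle expression is finite, so $\mathbb EW\le5\delta Lm$.

**Early growth.** Put $i_2=\max\{i_1,\lfloor\sqrt L\,\ell/q\rfloor\}$, with $i_2=i_1$ if $q=0$. Let $a^*$ be the total growth up to time $i_2$. An item with a preference causes no growth, so a settled item that causes growth is irregular. We split these items into three classes.

- Those arriving by time $i_1$ contribute at most $\delta Lm$ in expectation, by (3).
- Later ones containing a noise topic contribute at most $(\sqrt L\,\ell/q)(qr/2)\delta\le\delta Lm$ in expectation, by the conditional form of (3).
- For later ones without noise topics, each unit of growth adds a topic of $C_h$ to $B_{\sigma(h)}$. By (6), they contribute at most $me^{-Ld/2}\le m/L$ in expectation.

Thus $\mathbb Ea^*\le|Z|+2\delta Lm+m/L$.

**Late growth.** The growth caused by settled items after time $i_2$ is at most
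$$\sum_{h\text{ settled}}|U_h\setminus B_{\sigma(h)}(i_2)|.$$
Home topics contribute at most $m/L$ to its expectation. It remains to treat noise topics, so let $q>0$.

Let $F$ consist of the topics of settled clusters $C_h$ that lie in $B_j(\phi(i_2))$ for some $j\ne\sigma(h)$. Such a topic belongs to $Z$, or came from growth or a wrong record, or occurred as a noise topic by time $\phi(i_2)\le\ell/(q\sqrt L)$. Therefore
$$\mathbb E|F|\le|Z|+k\,\mathbb Ea^*+2D\,\mathbb EW+m/\sqrt L.$$
At most $2|F|/r$ clusters have more than half their topics in $F$. Their noise sets have total size at most $|F|$.

Condition on the state at time $\phi(i_2)$. Take any other settled $h$ and any $v\in Q_h\setminus B_{\sigma(h)}(\phi(i_2))$. Each subsequent item, independently, has home $h$, contains $v$, meets $C_h\setminus F$ and is regular with probability at least
$$(q/\ell)(1-\delta-e^{-d/2})\ge q/(2\ell).$$
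Such an item lies in no $B_j(\phi(i_2))$. If it arrives by time $i_2$, it is therefore fresh, and it records $v$ in $B_{\sigma(h)}$.

There are at least $i_2/2\ge\sqrt L\,\ell/(4q)$ such trials. So $v$ is still missing at time $i_2$ with probability at most $e^{-\sqrt L/8}\le8/\sqrt L$. Adding up all contributions proves the lemma. ∎

### A.5 Final Argument

By Lemma 4, $\hat t$ is accurate w.h.p. By Lemma 3, w.h.p. only $\mathrm{negl}\cdot\ell$ clusters are ever lost. Applying Lemma 4 in each round, w.h.p. at most $\max\{2^{-i}\ell,\tau\ell/k^2\}$ clusters are open after round $i$. Hence
$$\mathbb E|Z|\le1.5\tau m/k^2+\mathrm{negl}\cdot m.$$
The load never exceeds $m$, so events of negligible probability add only $\mathrm{negl}\cdot m$ to its expectation.

**Recovery and balance.** Since $\tau$ is small, both $\delta LD$ and $L^{-1/2}$ are negligible. Lemmas 3 and 5 give property 1 of Definition 2, with $t_R=1+2JN$. The number of accepted tests is at most $\ell$ plus the number that claim no settled cluster. Cyclic dealing and Lemma 3 therefore give property 2.

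**Load.** During learning, a regular item with a settled home puts only topics of $V_j\cup Z$ on its component $j$. Regular items with open homes are unclassified, and their expected total size is at most
$$\sum_{i<J}2t\cdot2^{-i}\ell\cdot1.5d+\mathrm{negl}\cdot m=O(\tau m).$$
Irregular items and items with lost homes have expected total size $\mathrm{negl}\cdot m$.

Each component receives at most a $1/k$ share of the total unclassified size, plus one item. The first item and all regular items have size at most $2D\le\tau r\le\tau m/k$.

During serving, component $j$ receives only topics of $B_j(\infty)$. By Lemma 5, the expected load is thus at most
$$\mathbb E\max_j|V_j|+O(\tau m/k)\le s\lceil\ell/k\rceil+O(\tau m/k).$$
This gives property 3.

**Time and memory.** The batches, the tests, and the reserved sets with their insertion times occupy $O(m)$ words in expectation. The matrix $A$ has at most $2m$ nonzero entries. We now show that $X_\beta$ need not be stored.

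By Lagrange duality, $X_\beta=(A-\operatorname{diag}y)_+$, where $(\cdot)_+$ is the positive semidefinite part and $y\ge0$ minimizes
$$\tfrac12\|(A-\operatorname{diag}y)_+\|_F^2+\beta\textstyle\sum_iy_i.$$
This convex function has the 1-Lipschitz gradient $\beta\mathbf 1-\operatorname{diag}\big((A-\operatorname{diag}y)_+\big)$, and a minimizer satisfies $\|y\|_1\le\|A\|_F^2/(2\beta)$. Projected gradient descent therefore reaches any inverse-polynomial objective gap in polynomially many steps. By strong convexity of the Lagrangian in $X$, the squared Frobenius error is at most twice that gap.

Any row of the positive part can be computed to inverse-polynomial accuracy from a polynomial approximation of $\max\{x,0\}$. This uses only sparse matrix-vector products and a constant number of vectors. Rows are recomputed when needed, and the estimates in Lemma 4 have room for inverse-polynomial errors. This completes the proof of Theorem 1. ∎

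## B Dense Inputs

*Proof of Proposition 4.* Define $D$ as before. Among the first $m$ items, an item $R$ passing no accepted test becomes the accepted test $(R,0.76p|R|)$. Tests are dealt cyclically, and each item goes to the component of a test it passes. Afterwards, run Algorithm 2 with $L=\lceil m^2/\tau\rceil^2$.

For an item $R$ with home $g$, put $x=q/p$, $y=|Q_g|/r$ and $b=p^2r(1+xy)=p\,\mathbb E|R|$. For $h\ne g$,
$$\mathbb E\mu_g(R)=p^2r(1+x^2y)\ge\tfrac78b,\qquad\mathbb E\mu_h(R)\le p^2r\,x(\tfrac12+y)\le\tfrac23b.$$
By Chernoff and union bounds, the following hold except with probability $m^{O(1)}e^{-\Omega(p^2r)}$: $D\in[0.99d,1.51d]$, every created test is sound, each of the first $m$ items passes exactly the existing tests claiming its home, and every home appears.

Then every cluster is settled, there are exactly $\ell$ tests, and no item has been misplaced. Lemma 5 now applies with $Z=\emptyset$ and $\delta=m^{O(1)}e^{-\Omega(p^2r)}$, and gives the claim for large $C$. ∎

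## C The Load of Greedy

*Proof of Proposition 3.* Fix $\eta\in(0,1)$ and write $d=pr$. Here constants may depend on $k,\ell,\eta$. Before each item, the past determines the eligible components and a tie-breaking order; any random tie-breaks are drawn in advance. The score of component $j$ is $|R\cap S_j|$.

Put $n=\lceil4k\ell/(\eta p)\rceil$. Let $\zeta$ be the first time a component holds at least $(1-\eta)r$ topics of $C_1$, capped at $n$. Until then, an item with home $1$ adds at least $\eta d/2$ topics with probability $1-o(1)$. At most $kr$ additions from $C_1$ are possible, so $\zeta<n$ with probability $1-o(1)$.

The *type* of a topic is the set of components holding it. Let $x^h$ be the distribution of types in $C_h$, and let $\Delta_i=\max_h\|x^h-x^1\|_1$ after $i$ items. It suffices to show that $\Delta_\zeta\to0$ in probability. One component then holds a $1-\eta-o(1)$ fraction of every cluster.

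**Close decisions are rare.** Let $\kappa_i$ be the probability, given the past before step $i$, that an item with home $1$ has its two highest eligible scores within $4$ of each other. Set $\kappa_i=0$ if only one component is eligible. We claim that
$$\mathbb E\Big[p\sum_{i\le\zeta}\kappa_i\Big]=o(1).\tag{7}$$
Fix the winner $a$ and the runner-up $b$, and put $z=|(C_1\cap S_a)\setminus S_b|/r$. If $z\ge d^{-1/2}$, the score difference has an independent binomial summand of variance $\Omega(\sqrt d)$. It then lies in $[-4,4]$ with probability $O(d^{-1/4})$.

For the remaining steps, consider $\psi=\min\{z,2d^{-1/2}\}$. The expected decrease of $z$ in a step is at most $pz$. By concavity, that of $\psi$ is at most $p\psi$. The expected total increase of $\psi$ is therefore at most $2d^{-1/2}(1+pn)=o(1)$.

When $z<d^{-1/2}$, at least $(\eta-o(1))r$ topics of $C_1$ lie outside $S_a\cup S_b$. An item with home $1$ contains at least $\eta d/2$ of them with probability $1-o(1)$, and sending such an item to $a$ raises $\psi$ by at least $\eta p/2$. So the expected number of these steps in which an item with home $1$ goes to $a$ is $o(1/p)$. Summing over $a,b$ proves (7).

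**Clusters evolve alike.** At step $i$, write $\Delta=\Delta_{i-1}$. Pair the topics of $C_h$ with those of $C_1$ so that at most $r\Delta$ pairs differ in type. Couple items from the two homes through this pairing, and condition on their containing a given pair of equal type.

They contain two or more mismatched pairs with probability at most $(d\Delta)^2$. With exactly one, their placements can differ only if the top two eligible scores for home $1$ are within $2$. Forcing two topics into an item changes that gap by at most $2$. So the placements differ with probability at most $d\Delta\kappa_i+(d\Delta)^2$.

A given topic occurs in a step with probability $p/\ell$, and the mismatched pairs contribute $O(p\Delta)$ to the drift. Hence the drift of $x^h-x^1$ has norm $O\big(p\Delta(1+d\kappa_i+d^2\Delta)\big)$.

The martingale increments have second moment $O(p^2)$. By Doob's inequality, with probability $1-o(1)$ the martingale parts stay below $r^{-1/3}$ for all $n=O(1/p)$ steps. As long as $i\le\zeta$ and $\Delta\le d^{-2}$, Gronwall's inequality gives
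$$\Delta_i\le r^{-1/3}\exp\Big(O(1)+O(d)\,p\sum_{u\le\zeta}\kappa_u\Big).$$
By (7) and $d=O(\log r)$, the right side is $r^{-1/3+o(1)}$ with probability $1-o(1)$. This is below $d^{-2}$, so the bound persists up to time $\zeta$. Since $\eta$ was arbitrary, the proposition follows. ∎
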